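# Randomized sensor selection: 0.786 of the optimal information gain in input-sparsity time

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We study the choice of $k$ out of $m$ scalar linear sensors for estimating a Gaussian vector in $R^n$ under the log-determinant criterion. Shamaiah, Banerjee and Vikalo showed that greedy selection obtains a fraction $1-1/e$ of the optimal information gain in $O(n^2mk)$ operations. We improve both bounds with one randomized algorithm. Its expected gain is at least $0.786$ times the optimum. Up to logarithmic factors it uses $O(N+n^\omega)$ real arithmetic operations, where $N$ is the size of the sparse measurement matrix and $\omega$ is the exponent of matrix multiplication. The running time does not grow with $k$, and no assumption on curvature is needed. The same bounds hold for sensors with unequal costs if each cost is a sufficiently small fraction of the budget. For arbitrary costs the same ratio is obtained in polynomial time. We also give instances on which greedy selection obtains less than $0.70$ of the optimum.

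*Index Terms:* Sensor selection, input-sparsity time, determinantal sampling, Kalman filter

## II. INTRODUCTION

A fusion center that can poll only some of its sensors has to decide which ones to use, often at every time step. Both the quality of this decision and the time it takes matter. Joshi and Boyd [2] proposed rounding a convex relaxation. Shamaiah, Banerjee and Vikalo [1] used submodularity and the theorem of [3] to show that greedy selection has ratio $1-1/e$, and implemented it in $O(n^2mk)$ operations.

Later work has treated speed and quality separately. Incremental factorization [4] and random subsampling of the candidates [5] accelerate the greedy rule. The latter gives ratio $1-1/e-\varepsilon$ in $O(n^2m\log(1/\varepsilon))$ operations. Better ratios are known under bounded curvature [6], [7], but they tend to $1-1/e$ in the worst case. Algorithms for determinant maximization [8], [9], [10] bound the additive loss in the log-determinant, which gives no ratio when the gain per dimension is small. Some constant loss is unavoidable unless P = NP [11].

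In this paper we show that a ratio of $0.786$ can be had in much less time than greedy selection takes, asymptotically. Apart from logarithmic factors, the cost is that of reading the input and inverting one $n\times n$ matrix. We know of no published algorithm that attains even $1-1/e$ in this time.

The algorithm puts a price on the budget, computes fractional weights by a multiplicative iteration, and samples a set from these weights. Several ingredients are borrowed. The iteration and its averaging argument adapt the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [12]. The sampling law is the regularized determinantal process of Dereziński, Liang and Mahoney [13]. The function behind the constant is the Marchenko–Pastur capacity formula of Verdú and Shamai [14]. Our main step is to show that logarithmically many capped iterations, run with sketched scores, suffice for a multiplicative guarantee at every noise level.

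Section III states the problem. Section IV gives the algorithm and its guarantee, and compares it with greedy selection. Section V treats Kalman filtering, and Section VI concludes. Proofs are in the Appendix.

## III. SYSTEM MODEL AND SENSOR SELECTION PROBLEM

Sensor $i$ observes $y_i=a_i'x+n_i$, for $i=1,\dots,m$. The prior is $x\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$. The noises are $\mathcal N(0,\sigma^2)$, independent of each other and of $x$.

### A. Maximum a posteriori criterion

The objective in [1] is $f(S)=\log\det(\Sigma_x^{-1}+\sigma^{-2}\sum_{i\in S}a_ia_i')$. Write $\Sigma_x=\Gamma\Gamma'$ and $b_i=\Gamma'a_i/\sigma$. Ratios refer to the *information gain*
$$F(S)=f(S)-f(\emptyset)=\log\det\Big(I+\sum_{i\in S}b_ib_i'\Big).$$
The bound $1-1/e$ needs this normalization too. When $f(\emptyset)\ge0$, a ratio for $F$ implies the same ratio for $f$. The function $F$ is monotone and submodular [1].

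### B. Budget and computational model

Sensor $i$ has a cost $c_i\in(0,1]$, and the problem is
$$\mathrm{OPT}=\max\Big\{F(S):\ c(S)=\sum_{i\in S}c_i\le1\Big\}.\tag{1}$$
The problem of [1] is the case $c_i=1/k$.

Let $N$ be $m$ plus the number of nonzero entries of the $a_i$. Let $L=\max_iF(\{i\})$, so that $L\le\mathrm{OPT}$. We assume $L>0$, since otherwise every set is optimal.

Real arithmetic, elementary functions and random draws have unit cost. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The notation $\tilde O$ hides a polynomial in $1/\varepsilon$ and $\log(mn(2+L))$, where $\varepsilon$ is the accuracy parameter. The signal-to-noise ratio therefore enters only through a double logarithm.

## IV. FAST SENSOR SELECTION

### A. Definitions and known results

**Definition 1** [Weights]: For $w\in[0,1]^m$ let
$$P_w=\Big(I+\sum_iw_ib_ib_i'\Big)^{-1},\qquad d_i(w)=b_i'P_wb_i,\qquad G(w)=-\log\det P_w,$$
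$$Y(w)=\sum_iw_id_i(w)=n-\operatorname{tr}P_w,$$
$$q_i(w)=w_i+(1-w_i)w_id_i(w),\qquad C(w)=\sum_ic_iq_i(w).$$
The functions $G$ and $Y$ are concave, $0\le Y\le G$, and $w_id_i(w)\le1$. We call $d_i(w)$ the *score* of sensor $i$.

**Definition 2** [The constant]:
$$\alpha=\inf_{u>1}\frac{2\log u-1+1/u}{\log(u^2-u+1)}\approx0.7862.$$

We use the following published results.

**Fact 1** (Sparse subspace embedding and random projection [15], [16]): With probability $1-\delta$, one can compute estimates $\tilde d_i\in[d_i(w),e^\xi d_i(w)]$ for all $i$ in $(N+n^\omega)\operatorname{poly}(1/\xi,\log(mn/\delta))$ operations.

This is the usual leverage score computation for the matrix with rows $\sqrt{w_i}\,a_i'/\sigma$ stacked on $\Gamma^{-1}$. It does not form the vectors $b_i$, so sparsity is preserved.

**Fact 2** (Sampling from marginal overestimates [17]): Let $u_1,\dots,u_M$ span $R^n$, and give each $n$-subset a probability proportional to its squared determinant. Suppose upper bounds on the inclusion probabilities are known and have sum $O(n)$. Then this law can be sampled within total variation distance $1/M$ in $(M+n^\omega)\operatorname{polylog}M$ operations. The vectors are accessed in $\operatorname{polylog}M$ batches of size $O(n)$.

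For a polynomial $g$, put $\operatorname{cap}_q(g)=\inf_{y>0}g(y)/\prod_iy_i^{q_i}$. Recall that $g$ is *real stable* if it is real and has no zero with all coordinates in the open upper half-plane.

**Fact 3** ([18, Theorem 1.1]): Let $g,h$ be multiaffine real stable polynomials in $s$ variables, with nonnegative coefficients $g_S,h_S$. For $q\in[0,1]^s$,
$$\sum_Sg_Sh_S\ge\operatorname{cap}_q(g)\operatorname{cap}_q(h)\prod_iq_i^{q_i}(1-q_i)^{1-q_i}.$$

**Fact 4** (Maximum entropy weights [19]): Let $e_k$ be the $k$th elementary symmetric polynomial, and let $q\in[0,1]^s$ have sum $k$. In $\operatorname{poly}(s,1/\xi)$ operations one can find $\gamma>0$ with $e_k(\gamma)/\prod_i\gamma_i^{q_i}\le e^\xi\operatorname{cap}_q(e_k)$.

Facts 3 and 4 are needed only when $k<\varepsilon^{-2}$.

### B. The sensor selection algorithm

**Theorem 1:** Let $0<\varepsilon\le1/10$. Suppose that either

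- (a) $c_i=1/k$ for all $i$, where $k$ is any integer with $1\le k\le m$, or
- (b) $c_i\le\varepsilon^2$ for all $i$.

Then a randomized algorithm using $\tilde O(N+n^\omega)$ operations returns a feasible set $S$ for (1) with
$$E\,F(S)\ge(\alpha-O(\varepsilon))\,\mathrm{OPT}.$$
The constant in $O(\varepsilon)$ is absolute. In particular, a sufficiently small fixed $\varepsilon$ gives the ratio $0.786$.

*Proof:* See Appendix.

We now describe the algorithm and the lemmas behind it. By adding sensors with $a_i=0$, of cost $1/k$ in case (a) and $\varepsilon^2$ in case (b), we may assume $\sum_ic_i\ge2$. Set
$$\xi=\varepsilon^4,\qquad T=\lceil\xi^{-1}\log(m^2/\xi)\rceil,\qquad U=4L\min\{m,1/\min_ic_i\}.$$
Subadditivity gives $\mathrm{OPT}\le U/4$. For a *price* $p\in[0,U]$ define
$$\lambda_i=e^{pc_i}-1,\qquad z_i=e^{-pc_i},\qquad H_p(w)=G(w)+2\xi Y(w)-\sum_i\lambda_iw_i+p.$$

The first lemma turns bounds on the scores into a bound on OPT.

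**Lemma 1:** We have $\alpha>0.786$. For every $P\succ0$ and every set $O$,
$$\operatorname{tr}P-\log\det P-n+\sum_{i\in O}\log(1+b_i'Pb_i)\ge\alpha F(O).$$

Algorithm 1 computes weights for a given price. Algorithm 2 adjusts the price until $C(w)$ meets a target $K\in[1/2,2]$. We write $\tilde C(w)$ for $C(w)$ computed from the estimates of Fact 1, so that $C\le\tilde C\le e^\xi C$.

---

**Algorithm 1** Weights at a price $p>0$

1. *Initialization:* $w_i^0=\xi z_i/m^2$.
2. *Capped update:* For $t=0,\dots,T-1$, estimate the scores $\tilde d_i^{\,t}$ at $w^t$ and set $w_i^{t+1}=\min\{z_i,\ w_i^t\tilde d_i^{\,t}/\lambda_i\}$.
3. *Averaging:* Return $\bar w=T^{-1}\sum_{t=0}^{T-1}w^t$.

---

**Algorithm 2** Meeting the target $K$

1. *Initialization:* Set $p_-=0$, $w_-=(1,\dots,1)$, $p_+=U$, and $w_{+,i}=\xi e^{-Uc_i}/m^2$.
2. *Bisect the price:* While $p_+-p_->\xi\min\{1,L\}$, run Algorithm 1 at the midpoint $p$. Replace $(p_-,w_-)$ by $(p,\bar w)$ if $\tilde C(\bar w)\ge K$. Otherwise replace $(p_+,w_+)$.
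3. *Bisect the weights:* Repeat $\lceil\log_2(11m^3T/\xi^2)\rceil$ times: let $w=(w_-+w_+)/2$, and replace $w_-$ by $w$ if $\tilde C(w)\ge K$. Otherwise replace $w_+$.
4. Return $(p_-,w_+)$.

---

**Lemma 2:** If all score estimates are correct, Algorithm 2 returns $(p,w)$ such that
$$H_p(w)\ge(\alpha-3\xi)\mathrm{OPT},\tag{2}$$
$$\sum_i\lambda_iw_i\le2Y(w)+1,\tag{3}$$
$$K-3\xi\le C(w)\le K.\tag{4}$$

The weights are rounded with the law of [13],
$$\mu_w(S)=e^{F(S)-G(w)}\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i).$$
Let $D(w)\ge0$ be the Kullback–Leibler divergence of $\mu_w$ from the product of its marginals.

**Lemma 3:** Let $S\sim\mu_w$ and $p\ge0$. Then $\Pr(i\in S)=q_i(w)$, $\operatorname{Var}c(S)\le C(w)\max_ic_i$, and $Y(w)\le E\,F(S)$. Moreover,
$$E\,F(S)-D(w)\ge G(w)-\sum_i\lambda_iw_i+p\,C(w).\tag{5}$$

*Proofs of Lemmas 1–3:* See Appendix.

---

**Algorithm 3** Selection when all $c_i\le\varepsilon^2$

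1. *Weights:* Run Algorithm 2 with $K=1+3\xi$.
2. *Determinantal sample:* Apply Fact 2 to the vectors $\sqrt{w_i}\,b_i$ together with the $n$ coordinate vectors. Let $J$ be the set of sensors drawn.
3. *Independent sample:* Form $S$ by adding each $i\notin J$ to $J$ independently with probability $w_i$.
4. *Trimming:* If $c(S)\le1$, return $S$. Otherwise place its members as consecutive arcs of lengths $c_i$ on a circle of length $c(S)$. Return those contained in a uniformly random arc of length 1.

---

Algorithm 3 covers case (b), and case (a) with $k\ge\varepsilon^{-2}$. For smaller $k$, trimming loses too much. There we reduce the weights to $\operatorname{poly}(1/\varepsilon)$ sensors and round to exactly $k$ of them, as described in the Appendix.

With arbitrary costs, submodularity gives the ratio $1-1/e$ [20]. Partial enumeration, in the manner of [20], extends our ratio to this case.

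**Corollary 1:** For arbitrary costs and fixed $\varepsilon$, a randomized polynomial-time algorithm returns a feasible set with expected gain at least $(\alpha-O(\varepsilon))\mathrm{OPT}$. It makes $m^{O(\varepsilon^{-3})}$ calls to Algorithm 3.

*Proof:* See Appendix.

### C. Comparison with greedy selection

No sharper analysis of the algorithm of [1] could give the ratio in Theorem 1.

**Proposition 1:** There are instances with $k=n$ and $m=2n$ on which greedy selection meets no ties and returns a set with $F(S)<0.70\,\mathrm{OPT}$.

*Proof:* See Appendix.

For dense data with $m\ge n^{\omega-1}$ and fixed $\varepsilon$, Theorem 1 takes $\tilde O(mn)$ operations. Up to logarithms, this saves a factor $nk$ over [1] and a factor $n$ over [5].

It is also optimal up to logarithms when $k\le m/4$. Take a matrix of ones and put one very large entry at a uniformly random position. An algorithm that reads at most $mn/4$ entries selects the corresponding sensor with probability at most $1/2$. As the entry grows, its ratio is at most $1/2+o(1)$.

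## V. APPLICATION: SENSOR SELECTION FOR A KALMAN FILTER

Consider $x_{t+1}=A_tx_t+w_t$, observed through the rows of a matrix $H_t$ with diagonal noise covariance $R_t\succ0$. Suppose the predicted covariance $P_{t|t-1}$ is positive definite. As in [1], the fusion center chooses $k$ rows at time $t$ to maximize
$$\log\det P_{t|t-1}-\log\det P_{t|t}.$$

This is problem (1) with $\Sigma_x=P_{t|t-1}$, $\sigma=1$, and $a_i'$ the rows of $R_t^{-1/2}H_t$. The scaling preserves sparsity, and Theorem 1 allows a dense prior. If each sensor involves a bounded number of state coordinates, selection takes $\tilde O(m+n^\omega)$ operations per step.

The expected gain is at least $0.786$ of the best gain available from the current $P_{t|t-1}$. Like the guarantee in [1], this concerns one step and not a whole horizon.

## VI. CONCLUSION

We gave a randomized algorithm that selects $k$ sensors in $\tilde O(N+n^\omega)$ operations and obtains, in expectation, $0.786$ of the optimal information gain. Greedy selection can fall below $0.70$. The ratio extends to unequal costs, with the same running time when the costs are small. These are asymptotic results in exact arithmetic. The dependence on $\varepsilon$ has not been optimized, and we make no claim about speed on problems of moderate size.

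## APPENDIX

### Proof of Lemma 1

*The inequality:* Let $M=\sum_{i\in O}b_ib_i'$. Hadamard's inequality and Sylvester's identity give $\prod_{i\in O}(1+b_i'Pb_i)\ge\det(I+PM)$. So the left side in the lemma is at least
$$\log\det(P^{-1}+M)+\operatorname{tr}P-n.$$

Choose orthonormal coordinates in which $M=\operatorname{diag}(\rho_j)$. For an index set $Z$, the principal submatrix $(P^{-1})_Z$ is the inverse of a Schur complement that is at most $P_Z$. Hence $\det(P^{-1})_Z\ge1/\det P_Z\ge\prod_{j\in Z}P_{jj}^{-1}$. Expanding in principal minors,
$$\det(P^{-1}+M)=\sum_Z\det(P^{-1})_Z\prod_{j\notin Z}\rho_j\ \ge\ \prod_j(P_{jj}^{-1}+\rho_j).$$

It remains to show that $\log(1/t+\rho)+t-1\ge\alpha\log(1+\rho)$ for $t>0$ and $\rho\ge0$. The left side has derivative $1-1/(t(1+t\rho))$. It is therefore smallest at $t=1/u$, where $u\ge1$ and $\rho=u^2-u$. Its value there is $2\log u-1+1/u$, and Definition 2 applies.

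*The constant:* Put $a=0.786$ and $h(u)=2\log u-1+1/u-a\log(u^2-u+1)$. Then $h(1)=0$, and for $u>1$ the derivative $h'(u)$ has the sign of $(1-a)u^2-u+1$. The only local minimum on $(1,\infty)$ is thus at $u_*=(1+\sqrt{0.144})/0.428=3.22306\ldots$. Since $u_*^2-u_*+1=au_*^2$,
$$h(u_*)=2(1-a)\log u_*+\frac1{u_*}-a\log a-1>0.5008+0.3102+0.1892-1>0.$$
So the ratio in Definition 2 exceeds $a$ everywhere. It tends to 1 at both ends of $(1,\infty)$, and therefore $\alpha>a$. ∎

### Proof of Lemma 2

*Scores at the average:* Consider Algorithm 1. Let
$$r_i^t=w_i^t\tilde d_i^{\,t}-\lambda_iw_i^{t+1}\ge0,\qquad r_i=\frac1T\sum_{t<T}r_i^t.$$
Suppose $b_i\ne0$, so that all $w_i^t$ are positive. If $r_i^t>0$, then $w_i^{t+1}=z_i$. Whether or not the cap is active, it follows that
$$\tilde d_i^{\,t}=\frac{w_i^{t+1}}{w_i^t}\Big(\lambda_i+\frac{r_i^t}{z_i}\Big).$$

The function $1/d_i(w)=\min\{v'P_w^{-1}v:\ v'b_i=1\}$ is positive and concave, so $\log d_i$ is convex. Telescoping and the arithmetic–geometric mean inequality give
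$$d_i(\bar w)\le\prod_{t<T}(\tilde d_i^{\,t})^{1/T}\le\Big(\frac{m^2}{\xi}\Big)^{1/T}\Big(\lambda_i+\frac{r_i}{z_i}\Big)\le e^\xi\Big(\lambda_i+\frac{r_i}{z_i}\Big).$$
Now $1+\lambda_i+r_i/z_i=e^{pc_i}(1+r_i)$, and $\log(1+e^\xi y)\le e^\xi\log(1+y)$ for $y\ge0$. Hence
$$\log(1+d_i(\bar w))\le e^\xi(pc_i+r_i).\tag{6}$$
This also holds when $b_i=0$.

*Value at the average:* For each $t$ we have $\sum_i(\lambda_iw_i^{t+1}+r_i^t)\le e^\xi Y(w^t)$. Averaging and using the concavity of $Y$,
$$\sum_i\lambda_i\bar w_i+\sum_ir_i\le e^\xi Y(\bar w)+\frac1T\sum_i\lambda_iw_i^0.\tag{7}$$
We have $\lambda_iz_i\le\min\{1,p\}$, $p\le4mL$ and $T\ge4$. The last term of (7) is therefore at most $\xi\min\{1,L\}$. In particular, $\bar w$ satisfies (3).

Apply Lemma 1 to $P_{\bar w}$ and an optimal set $O$. Here $\operatorname{tr}P_{\bar w}-\log\det P_{\bar w}-n=G(\bar w)-Y(\bar w)\ge0$, and $c(O)\le1$. By (6) and then (7),
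$$e^{-\xi}\alpha\,\mathrm{OPT}\le G(\bar w)-Y(\bar w)+p+\sum_ir_i\le H_p(\bar w)+\xi\,\mathrm{OPT}.$$
Thus $H_p(\bar w)\ge(\alpha-2\xi)\mathrm{OPT}$.

*The initial pairs:* Both initial pairs in Algorithm 2 satisfy this bound and (3). At price 0, all $\lambda_i$ vanish and $G(w_-)\ge\mathrm{OPT}$. At price $U$, we have $\sum_i\lambda_iw_{+,i}\le\xi\min\{1,U\}$, so $H_U(w_+)\ge(1-\xi)U\ge\mathrm{OPT}$.

Initially $C(w_-)=\sum_ic_i\ge2\ge K$. To bound $C(w_+)$, note that $q_i(w)\le w_ie^L$. Sensors with $Uc_i\ge L$ therefore contribute at most $\xi$ in total. Other sensors exist only if $U=4mL$, and each then costs less than $1/(4m)$. So $C(w_+)\le1/4+\xi<K$. Both bisections consequently maintain
$$C(w_-)\ge e^{-\xi}K,\qquad C(w_+)<K.\tag{8}$$

*Interpolation:* Consider the end of step 2. Each $\lambda_i$ increases with the price, so
$$H_{p_-}(w_+)\ge H_{p_+}(w_+)-\xi\,\mathrm{OPT}.$$
Both $w_-$ and $w_+$ thus satisfy (2) and (3) at price $p_-$. By the concavity of $G$ and $Y$, so does every point of the segment between them.

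Let $\beta=\xi/(m^2T)$, and take $z_i$ at price $p_-$. Since $p_+-p_-\le1$, every point of this segment has $\beta z_i/e\le w_i\le z_i$. After $j$ halvings, the endpoints agree coordinatewise within a factor $1+\kappa$, where $\kappa=e2^{-j}/\beta$. Their scores then agree within the same factor.

Both $w_i$ and $w_id_i$ lie in $[0,1]$. For $\kappa\le1$, the values of $q_i$ at the two endpoints therefore differ by at most $4\kappa$. The number of halvings in step 3 makes $4m\kappa\le\xi$. With (8), this gives $K>C(w_+)\ge e^{-\xi}K-\xi\ge K-3\xi$. ∎

### Proof of Lemma 3

*The law:* Let $B_J$ have columns $b_i$, $i\in J$. Suppose step 2 of Algorithm 3 is exact. By the Cauchy–Binet formula, it gives $J$ the probability
$$e^{-G(w)}\det(B_J'B_J)\prod_{i\in J}w_i.$$
Since $\sum_{J\subseteq S}\det(B_J'B_J)=e^{F(S)}$, step 3 then produces the law $\mu_w$.

*Moments:* The set $J$ is a determinantal process with marginal kernel $\mathcal K_{ij}=\sqrt{w_iw_j}\,b_i'P_wb_j$. Hence $\Pr(i\notin S)=(1-w_i)(1-\mathcal K_{ii})=1-q_i$. For $i\ne j$,
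$$\Pr(i,j\notin S)=(1-w_i)(1-w_j)\big[(1-\mathcal K_{ii})(1-\mathcal K_{jj})-\mathcal K_{ij}^2\big]\le(1-q_i)(1-q_j).$$
All covariances are nonpositive, so $\operatorname{Var}c(S)\le\sum_ic_i^2q_i\le C(w)\max_ic_i$.

Given $S$, the probability of $J\subseteq S$ is proportional to $\det(B_J'B_J)$. If $\rho_j$ are the eigenvalues of $B_S'B_S$, then
$$E\big[\,|J|\ \big|\ S\big]=\sum_j\frac{\rho_j}{1+\rho_j}\le F(S).$$
Thus $Y(w)=E|J|\le E\,F(S)$.

*The gain:* Define the product law
$$\nu(S)=e^{p\,c(S)}\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i)\Big/\prod_i(1+\lambda_iw_i).$$
Taking the expectation of $\log(\mu_w/\nu)$ under $\mu_w$ gives
$$E\,F(S)-\mathrm{KL}(\mu_w\|\nu)=G(w)+p\,C(w)-\sum_i\log(1+\lambda_iw_i).$$
Among product laws, the product of the marginals minimizes this divergence. So $D(w)\le\mathrm{KL}(\mu_w\|\nu)$, and (5) follows from $\log(1+y)\le y$. ∎

### Proof of Theorem 1

*Complexity of the weights:* Algorithm 2 makes $O(T\log(m(2+L)/\xi))$ calls to Fact 1. It therefore takes $\tilde O(N+n^\omega)$ operations. Choose the failure probabilities to have sum at most $\varepsilon$. If a later step is undefined or exceeds its time bound, return the empty set. Failures lose at most $\varepsilon\,\mathrm{OPT}$ in expectation, so we assume (2)–(4) from now on.

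*Small costs:* Suppose all $c_i\le\varepsilon^2$, and run Algorithm 3. In Fact 2, use the bound $w_i\tilde d_i$ for sensor $i$ and the bound 1 for each coordinate vector. These have sum at most $3n$. Each batch of vectors $b_i$ is formed in $O(n^\omega)$ operations, and steps 3 and 4 take $O(m)$.

Since $m\ge2/\varepsilon^2$, the sampling error changes the expected output value by at most $\varepsilon^2\mathrm{OPT}$. We may thus analyze $S\sim\mu_w$.

By (4), $1\le C(w)\le1+3\xi$. Lemma 3 and (2) give
$$(1+2\xi)\,E\,F(S)\ge H_p(w)\ge(\alpha-3\xi)\mathrm{OPT}.\tag{9}$$

Let $S'$ be the returned set, which is always feasible. Suppose $c(S)>1$. Fix an order of $S$, and let $g_i\ge0$ be the marginal gain of $i$ over its predecessors. Submodularity gives $F(S')\ge\sum_{i\in S'}g_i$. Sensor $i$ is kept with probability $(1-c_i)/c(S)$. Hence
$$\mathrm{OPT}\ge E[F(S')\mid S]\ge(1-\varepsilon^2)F(S)/c(S).$$
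Write $F(S)/c(S)=F(S)-(c(S)-1)F(S)/c(S)$ and use both inequalities. This gives
$$E[F(S')\mid S]\ge(1-\varepsilon^2)F(S)-(c(S)-1)_+\,\mathrm{OPT},$$
which also holds when $c(S)\le1$. By Lemma 3, $E(c(S)-1)_+\le3\xi+\sqrt2\,\varepsilon$. Together with (9), this proves the theorem for small costs.

*Few sensors, first step:* It remains to treat $c_i=1/k$ with $k<\varepsilon^{-2}$. We first reduce to $\mathrm{OPT}\ge\varepsilon/4$.

Use Fact 1 at $w=0$ to estimate all $\|b_i\|^2$. Let $S_0$ contain the $k$ largest estimates, and let $\tau$ be their sum. Then $\mathrm{OPT}\le\tau$ and $F(S_0)\ge\log(1+e^{-\xi}\tau)$. If $\tau\le\varepsilon$, return $S_0$, which has ratio $1-O(\varepsilon)$. Otherwise $\mathrm{OPT}\ge\varepsilon/4$.

*Reducing the support:* Run Algorithm 2 with $K=1-8\xi$. All $\lambda_i$ equal one number $\lambda$. Write $|w|=\sum_iw_i$ and $d_i=d_i(w)$. Since $\sum_iq_i\le k$, we have $|w|\le k$ and $Y(w)\le k$. By (3), $\lambda|w|\le3k$.

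Put $\eta=\varepsilon\xi^2/k$ and $h_i=\eta/(1+\lambda+\tilde d_i)$. If $w_i\ge h_i$, let $\hat w_i=w_i$. For the other sensors, independently let $\hat w_i=h_i$ with probability $w_i/h_i$, and $\hat w_i=0$ otherwise. The expected support size is at most $\sum_iw_i/h_i\le6k/\eta$.

Let $\Delta=P_w^{1/2}\sum_i(\hat w_i-w_i)b_ib_i'\,P_w^{1/2}$. Since $\operatorname{Var}\hat w_i\le w_ih_i$,
$$E\|\Delta\|_F^2=E(\operatorname{tr}\Delta)^2\le\eta k,\qquad\operatorname{Var}\big((1+\lambda)|\hat w|\big)\le4\eta k.$$
By Markov's inequality, with probability at least $1-7\varepsilon$ the support has size at most $6k/(\varepsilon\eta)=\operatorname{poly}(1/\varepsilon)$ and
$$\|\Delta\|_F\le\xi,\qquad|\operatorname{tr}\Delta|\le\xi,\qquad(1+\lambda)\big||\hat w|-|w|\big|\le\xi.$$
Assume this event. Then
$$G(\hat w)-G(w)=\log\det(I+\Delta)\ge\operatorname{tr}\Delta-\|\Delta\|_F^2\ge-2\xi.$$

We also have $|d_i(\hat w)-d_i|\le2\xi d_i$ and $\sum_i\hat w_id_i=Y(w)+\operatorname{tr}\Delta$. Every altered coordinate is at most $\eta$ before and after the change. The formula for $q_i$ now gives
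$$\Big|\sum_iq_i(\hat w)-\sum_iq_i(w)\Big|\le2\xi+(2\xi+\eta)(k+\xi)\le8\xi k.$$
Hence $1-19\xi\le C(\hat w)\le1$.

Apply (5) to $\hat w$, and use (2):
$$E_{\mu_{\hat w}}F-D(\hat w)\ge H_p(w)-2\xi k-3\xi-19\xi p\ge(\alpha-O(\varepsilon))\mathrm{OPT}.\tag{10}$$
The last step uses $p\le4k\,\mathrm{OPT}$, $\xi k\le\varepsilon^2$ and $\mathrm{OPT}\ge\varepsilon/4$.

*Rounding to exactly $k$ sensors:* Add one zero sensor with weight $k(1-C(\hat w))<1$. It is sampled independently of the others, so the left side of (10) is unchanged. The marginals $q$ now have sum exactly $k$.

Let $V$ be the support, and put $Q=I+B_V'B_V$. Take $\gamma$ from Fact 4, and define
$$g(y)=\det(I+\operatorname{diag}(y)Q)=\sum_{S\subseteq V}e^{F(S)}\prod_{i\in S}y_i,\qquad h(y)=\frac{e_k((\gamma_iy_i)_{i\in V})}{e_k(\gamma)}.$$
Both are standard examples of multiaffine real stable polynomials. By the choice of $\gamma$, $\operatorname{cap}_q(h)\ge e^{-\xi}$.

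Let $\mathcal H$ denote entropy. Jensen's inequality gives $\log\operatorname{cap}_q(g)\ge E_{\mu_{\hat w}}F+\mathcal H(\mu_{\hat w})$. Also, $D(\hat w)$ is the sum of the binary entropies of the $q_i$, minus $\mathcal H(\mu_{\hat w})$. Fact 3 therefore yields
$$\log\frac{\sum_{|S|=k}e^{F(S)}\prod_{i\in S}\gamma_i}{e_k(\gamma)}\ge E_{\mu_{\hat w}}F-D(\hat w)-\xi.\tag{11}$$

The fraction is a weighted average of $e^{F(S)}$ over $k$-sets. The method of conditional expectations finds a $k$-set whose value is at least this average. To compute the conditional averages, suppose the sensors in $Z$ have been included and those in $W$ are undecided. Let $Q'=Q_W-Q_{WZ}Q_Z^{-1}Q_{ZW}$. The conditional average is
$$\det Q_Z\cdot\frac{[t^{k-|Z|}]\det(I+t\operatorname{diag}(\gamma_W)Q')}{e_{k-|Z|}(\gamma_W)},$$
where $[t^j]$ extracts a coefficient.

Forming $Q$ and making all these choices takes $n^2\operatorname{poly}(1/\varepsilon)$ operations. Discarding the added zero sensors does not change $F$. Equations (10) and (11) give the stated ratio.

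*Computing the parameters:* The algorithm needs $L$ only to set $U$ and the stopping rule in Algorithm 2. Fact 1 at $w=0$ gives $\tilde L\in[L,e^\xi L]$. Using $\tilde L$ in place of $L$ preserves $\mathrm{OPT}\le U/4$ and the bound on $C(w_+)$. It multiplies the error terms that were bounded through $L\le\mathrm{OPT}$ by at most $e^\xi$, which is absorbed in $O(\varepsilon)$. ∎

### Proof of Corollary 1

Let $t=\lceil\varepsilon^{-3}\rceil$. For each feasible set $Z$ with $|Z|\le t$, add its measurements to the prior. Keep only the other sensors of cost at most $\varepsilon^2(1-c(Z))$. If any has positive gain, run Algorithm 3 on them with the remaining budget rescaled to 1. Return the best of the resulting unions with $Z$.

If an optimal set $O$ has at most $t$ members, it is enumerated. Otherwise order $O$ greedily, and let $Z$ be its first $t$ members. Each later member has marginal gain at most $\mathrm{OPT}/t$ over $Z$. Fewer than $\varepsilon^{-2}$ of them are discarded for their cost.

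By submodularity, the remaining problem has optimum at least $(1-\varepsilon)\mathrm{OPT}-F(Z)$. Theorem 1 gives the claim. ∎

### Proof of Proposition 1

Let $k=n$ be a large power of two, $\Sigma_x=I$ and $\sigma=1$. For $t=1,\dots,n$ put
$$v_t=0.3+\frac{t-1}{n},\qquad s_t=\frac5{v_t^2},\qquad\rho_t=\frac{2(1+s_t)}{v_t}.$$
Let $\mathbf e_t$ be the coordinate vectors, and let $(h_{jt})$ be a Hadamard matrix. The $2n$ sensors are
$$g_t=\sqrt{s_t}\,\mathbf e_t,\qquad o_j=\sum_th_{jt}\sqrt{\rho_t/n}\;\mathbf e_t.$$

*The greedy choices:* Greedy selection takes the sensor of largest current score. Suppose it has chosen $g_1,\dots,g_{t-1}$. The best remaining $g$-sensor is $g_t$, with score $s_t$. Every $o_j$ has score
$$\frac1n\sum_{l=1}^n\frac2{v_l}+\frac1n\sum_{l\ge t}\frac{10}{v_l^3}=2\log\frac{13}3+s_t-\frac5{1.69}+O(1/n),$$
uniformly in $t$. Since $2\log(13/3)<2.94$ and $5/1.69>2.95$, this is less than $s_t$ for large $n$. Greedy selection therefore returns $g_1,\dots,g_n$.

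*The two values:* The greedy gain divided by $n$ tends to
$$I_1=\int_{0.3}^{1.3}\log\Big(1+\frac5{v^2}\Big)dv=\Big[v\log\Big(1+\frac5{v^2}\Big)+2\sqrt5\arctan\frac v{\sqrt5}\Big]_{0.3}^{1.3}<2.337.$$

On the other hand, $\sum_jo_jo_j'=\operatorname{diag}(\rho_t)$, and
$$\log(1+\rho_t)=\log(1+s_t)+\log(2/v_t)+\log(1+1/\rho_t).$$
We have $\int_{0.3}^{1.3}\log(2/v)\,dv>0.990$. Also $\rho_t\le12$ when $v_t\ge1$, so the last term contributes at least $0.3\log(13/12)>0.024$ in the limit.

The limiting ratio is thus at most $I_1/(I_1+1.014)<0.698$. ∎
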